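# Tight Bounds on the Size of Approximate Bases for Rigid Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

Olsson, Enqvist and Kahl showed that a min-max alignment problem with $n$ parameters and pseudoconvex residuals always has a basis of at most $n+1$ correspondences. Their theorem leaves out rigid motions. We determine how much of it survives in that case.

Call a subset an $\varepsilon$-basis if its optimal error is at least $1-\varepsilon$ times that of the whole set. For rigid registration in any fixed dimension $d\ge2$, we prove that the smallest $\varepsilon$-basis has worst-case size
$$\Theta\big(\varepsilon^{-\min\{d(d-1)/4,\;d-1\}}\big).$$
If $d\ge3$ and the source points are separated by a sufficiently large constant times the optimal error, the exponent becomes $\min\{(d-1)(d-2)/4,\;d-1\}$. For 3D-3D registration the two answers are $\Theta(\varepsilon^{-3/2})$ and $\Theta(\varepsilon^{-1/2})$. These are also the worst-case sizes of the feasibility tests needed to certify inconsistency with a relative margin $\varepsilon$.

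## 1. Introduction

Many optimal methods for aligning point sets rely on the fact that a few correspondences explain the error of all of them. Olsson, Enqvist and Kahl [15] proved that $n+1$ correspondences suffice when the residuals are pseudoconvex in $n$ parameters. From this they derived a polynomial-time search for the largest consistent subset, and a procedure that verifies a candidate by testing small subsets for feasibility. They point to rigid 3D-3D registration as a problem that their assumption excludes.

This paper asks how far their bound can be extended to that problem. A simple planar example, given in Section 2, shows that exact bases can be arbitrarily large. Since a tolerance is seldom known exactly, the more useful question is how many correspondences explain the error up to a factor $1-\varepsilon$.

We answer this question in every dimension, up to constants depending on the dimension. The worst-case size is $\Theta(\varepsilon^{-\gamma})$, with $\gamma$ as in Table 1.

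| $d$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Arbitrary points | 1/2 | 3/2 | 3 | 4 | $d-1$ |
| Separated points | not treated | 1/2 | 3/2 | 3 | $d-1$ |

Table 1. *The exponent $\gamma$. Separated means that the source points are at least $K$ times the optimal error apart, where $K$ is at least a constant $K_0(d)$.*

In low dimensions $2\gamma$ counts rotational degrees of freedom. For arbitrary points these are all rotations, and for separated points they are the rotations about a line. In high dimensions $2\gamma$ equals $2d-2$, the dimension of the space of lines, and separation no longer helps.

The main contribution is the lower bound. We construct a manifold of nearly optimal motions, of dimension $2\gamma$, on which each correspondence is nearly active only close to a single point. An approximate basis must then cover the manifold.

The results are worst-case statements about the size of bases and certificates. They are not lower bounds on running time, and we do not optimize the constants.

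### 1.1. Related Work

Polynomial-time algorithms for approximate congruence go back to Alt et al. [2]. Enqvist et al. [10] extended the polynomial-time result of [15] to non-convex residuals by enumerating critical points of small subproblems. In that approach the optimal motion is a critical point for a small subset. It need not be the minimizer for that subset, so the subset need not certify the optimal value. Guaranteed outlier removal [16] prunes correspondences for rigid registration, but does not bound the size of an inconsistent subset.

Several kinds of small representative subsets are known. For translations, $\varepsilon$-bases are essentially the core-sets for enclosing balls of Bădoiu and Clarkson [3]. For rigid motions, a constant number of correspondences yields a constant-factor approximation [12]. Nasser, Jubran and Feldman [14] obtain exact weighted coresets for least squares from Carathéodory's theorem, and we reuse their idea in Lemma 3.7.

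For the min-max error, the best earlier bound we know comes from $\varepsilon$-kernels [1, 6], applied to the points $(x_i,y_i)\in\mathbb R^{2d}$. It is $O(\varepsilon^{-(2d-1)/2})$, which is $O(\varepsilon^{-5/2})$ in three dimensions. Our exponent is smaller for every $d\ge2$. Lower bounds for kernels do not carry over, since a kernel preserves every direction and a basis preserves only one number.

Our proofs borrow from three further sources. Viewing a constraint as a force along a line, and studying a balanced system of forces to second order, is standard in the theory of grasping [13, 18]. Dym and Kovalsky [9] exploit the quadratic error of a grid in branch and bound for least-squares registration. The last step of Proposition 3.11 is the net argument of Dudley [8] and of Bronshtein and Ivanov [4].

## 2. Problem Formulation

Let $(x_i,y_i)$, $i\in I$, be finitely many correspondences in $\mathbb R^d\times\mathbb R^d$. A rigid motion is a map $T(x)=Rx+t$ with $R\in SO(d)$, and it has $n=d(d+1)/2$ parameters. Put
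$$r_i(T)=|T(x_i)-y_i|,\qquad \alpha^*(I)=\min_T\max_{i\in I}r_i(T),$$
with $\alpha^*(\emptyset)=0$. The set $I$ is *consistent* with tolerance $\alpha$ if $\alpha^*(I)\le\alpha$. It is *$K$-separated* if $|x_i-x_j|\ge K\alpha^*(I)$ for all $i\ne j$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $u_1,\dots,u_d$ for the standard basis. Implied constants depend only on $d$.

**Example 2.1. Planar rigid motions.** Let $R_\theta$ be the rotation by $\theta$. For each of $N$ equally spaced angles $\theta$, take the two correspondences $(u_1/2,\,-R_\theta u_1/2)$ and $(-u_1/2,\,R_\theta u_1/2)$. Under the motion $(R_\phi,t)$, the larger of their residuals is at least $|\cos((\phi-\theta)/2)|$, with equality at $t=0$. Hence $\alpha^*(I)=\cos(\pi/2N)$.

A subset $B$ of size $s\ge1$ uses at most $s$ angles, so some $\phi$ is at angular distance at least $\pi/s$ from all of them. Thus $\alpha^*(B)\le\cos(\pi/2s)$. For large $N$, reaching $(1-\varepsilon)\alpha^*(I)$ requires $s=\Omega(\varepsilon^{-1/2})$.

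In three dimensions such a pair attains its largest error on a whole circle of rotations, so $O(\varepsilon^{-1})$ pairs already cover $SO(3)$. To reach the true exponent, we will let the optimal translation vary with the rotation.

## 3. Theory

### 3.1. Approximate Bases and Main Theorem

**Definition 3.2.** A subset $B\subseteq I$ is an *$\varepsilon$-basis* of $I$ if $\alpha^*(B)\ge(1-\varepsilon)\alpha^*(I)$. Let $b_d(\varepsilon)$ be the least $s$ such that every finite set of correspondences in dimension $d$ has an $\varepsilon$-basis of size at most $s$. Define $b_d^K(\varepsilon)$ in the same way for $K$-separated sets.

**Theorem 3.3.** *Let $0<\varepsilon<1$ and $k_p=\min\{p(p-1)/2,\;2d-2\}$.*

1. *For $d\ge2$, we have $b_d(\varepsilon)=\Theta(\varepsilon^{-k_d/2})$.*
2. *For $d\ge3$ there is a constant $K_0(d)$ such that $b_d^K(\varepsilon)=\Theta(\varepsilon^{-k_{d-1}/2})$ for all $K\ge K_0(d)$.*

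The lower bounds are proved in Sections 3.2 and 3.3. The two terms of the minimum come from different upper bounds, proved in Sections 3.4 and 3.5.

### 3.2. Forces in Equilibrium

We treat both lower bounds together. Fix $p\in\{d,d-1\}$ with $p\ge2$, and put $k=k_p$ and $q=n-k$. Let $P$ be the orthogonal projection onto $\mathbb R^p=\operatorname{span}(u_1,\dots,u_p)$.

Let $\mathcal G_d$ be the set of rigid motions, and let $\mathcal G_{d-1}$ be the set of maps
$$T(x)=RPx+(x\cdot u_d)\,s+t,\qquad R\in SO(d-1),\quad s\in\mathbb R^{d-1},\quad t\in\mathbb R^d .$$
The second family will describe rigid motions of a point set that has been stretched along $u_d$. Each $\mathcal G_p$ is an embedded $n$-dimensional submanifold of the space of affine maps.

Let $\Xi$ be the $n$-dimensional space of pairs $\xi=(W,\tau)$, with $W$ a skew-symmetric $d\times d$ matrix and $\tau\in\mathbb R^d$. Write $\Omega_\xi=PWP$. The formula
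$$T_\xi(x)=\exp(\Omega_\xi)Px+PW(\mathrm{Id}-P)x+\tau$$
gives a chart of $\mathcal G_p$ around $T_0=P$. For $x,e\in\mathbb R^d$,
$$e\cdot T_\xi(x)=e\cdot Px+w_{x,e}(\xi)+\tfrac12\,e\cdot\Omega_\xi^2x+O(|\xi|^3),\tag{1}$$
where the remainder is for fixed $x,e$, and
$$w_{x,e}(\xi)=e\cdot(PWx+\tau).$$
The functional $w_{x,e}$ can be identified with $(x\wedge Pe,\;e)$. For $p=d$ this is the moment and the force of a push $e$ applied at $x$.

**Lemma 3.4.** *There are pairs $(x_j,e_j)$, $j=0,\dots,q$, whose functionals $w_j=w_{x_j,e_j}$ sum to zero, such that with $V=\bigcap_j\ker w_j$:*

- *(a) the vectors $Pe_j$ are nonzero and span $\mathbb R^p$;*
- *(b) $\Omega_\xi\ne0$ for every nonzero $\xi\in V$;*
- *(c) for each $j$, no nonzero $(W,\tau)\in V$ satisfies both $WPe_j=0$ and $PWx_j+\tau=0$.*

*For any such pairs, $\dim V=k$.*

*Proof.* Let $Z$ be the set of configurations for which $\sum e_j=0$, $\sum x_j\wedge Pe_j=0$, and the linear map
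$$L_e:(x_0,\dots,x_q)\mapsto\textstyle\sum_j x_j\wedge Pe_j$$
is onto $\Lambda^2\mathbb R^d$. The map is onto whenever the $Pe_j$ span at least $d-1$ dimensions.

The orthogonal projection onto $\ker L_e$ is $\mathrm{Id}-L_e^T(L_eL_e^T)^{-1}L_e$, a rational function of $e$. Hence $Z$ is the image of a rational map defined on a Zariski-open subset of a real vector space. Each of (a), (b) and the $q+1$ conditions in (c) says that certain matrices with polynomial entries have full rank. Each is therefore the non-vanishing of a rational function on that vector space. A finite product of nonzero rational functions is nonzero, so it suffices to satisfy each condition at some point of $Z$, separately. In the examples below, unused pairs are $(0,0)$.

For (a), take all $x_j=0$ and generic $e_j$ with sum zero. This works because $q\ge d$. When $p=d$, the same choice gives (b).

For (b) with $p=d-1$, we have $q\ge2d-1$. Take the $2d$ pairs
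$$(\pm u_d,\,u_a)\ \ (a<d),\qquad(0,\,u_d),\qquad\Big(0,\,-u_d-2\sum_{a<d}u_a\Big).$$
They lie in $Z$. Suppose that $\xi\in V$ and $PWP=0$. The equations $w_j(\xi)=0$ give $\pm W_{ad}+\tau_a=0$ for $a<d$, and $\tau_d=0$. So $\xi=0$.

For (c), symmetry lets us assume $j=0$. Take $(x_0,e_0)=(0,u_1)$, together with
$$(x_{ab},e_{ab})=\big((b-a)u_b,\;u_a\big)\quad(2\le a<b\le d),\qquad (x_*,e_*)=\Big(\sum_{a=2}^du_a,\;-\sum_{a=2}^d(d-a)u_a\Big).$$
These are $\binom{d-1}2+2\le q+1$ pairs. Since $x_*\wedge e_*=\sum_{2\le a<b}(b-a)\,u_a\wedge u_b$, the pairs other than $(x_0,e_0)$ have total force and total moment zero. It remains to cancel $e_0$.

- If $d\le3$, then $k\le2d-3$, and there is room for the extra pair $(0,-u_1)$.
- If $d\ge4$, subtract $u_1$ from both $e_{23}$ and $x_{34}$. The total moment changes by $-u_3\wedge u_1-u_1\wedge u_3=0$.

In both cases the vectors $e_j$ span exactly $\mathbb R^{d-1}$, so $Pe_j=e_j$ and the configuration lies in $Z$. The two equations in (c) say that $Wu_1=0$ and $\tau=0$. The pairs indexed by $ab$ then give $W_{ab}=0$, so $\xi=0$.

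Finally, $\dim V\ge n-q=k$ because $\sum w_j=0$. By (b), $\dim V\le p(p-1)/2$. By (c), the map $\xi\mapsto(WPe_0,\;PWx_0+\tau)$ is injective on $V$. Its image lies in $(Pe_0)^\perp\times e_0^\perp$, since $W$ is skew and $w_0(\xi)=0$. Thus $\dim V\le2d-2$. ∎

### 3.3. The Lower Bounds

Write $\alpha_p(I)=\inf_{T\in\mathcal G_p}\max_{i\in I}|T(x_i)-y_i|$, so that $\alpha_d=\alpha^*$.

**Proposition 3.5.** *There are $c_0,\varepsilon_0>0$, depending only on $d$, with the following property. For $0<\varepsilon<\varepsilon_0$ there is a set $I$ of $O(\varepsilon^{-k/2})$ correspondences, with $0$ and $u_d$ among its source points, such that*
$$\alpha_p(B)<(1-\varepsilon)\,\alpha_p(I)\quad\text{for all }B\subseteq I\text{ with }|B|<c_0\varepsilon^{-k/2}.$$

*Proof.* Take the pairs of Lemma 3.4 and a complement $U$ of $V$ in $\Xi$. Since $\dim U=q$, the map $(w_0,\dots,w_q)$ sends $U$ isomorphically onto the vectors of $\mathbb R^{q+1}$ with sum zero. In particular, there is $\beta>0$ with
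$$\max_j\,w_j(v)/|e_j|\ge\beta|v|\qquad(v\in U).\tag{2}$$

*Step 1: a manifold of motions.* For $z\in V$ put
$$H_j(z)=\tfrac12\,e_j\cdot\Omega_z^2x_j,\qquad H=\frac1{q+1}\sum_jH_j .$$
Replacing every $x_j$ by $x_j+\sigma Pe_j$ changes neither $w_j$ nor the conditions (a)–(c). It subtracts $\frac\sigma2|\Omega_ze_j|^2$ from $H_j(z)$. By (a) and (b), the form $\sum_j|\Omega_ze_j|^2$ is positive definite on $V$. Taking $\sigma$ large, we may therefore assume that $H$ is negative definite.

The numbers $H(z)-H_j(z)$ sum to zero. So there is a quadratic map $Q:V\to U$ with $w_j(Q(z))=H(z)-H_j(z)$ for all $j$. Define
$$T[z,v]=T_{z+Q(z)+v}\qquad(z\in V,\ v\in U).$$
This is again a chart of $\mathcal G_p$ around $P$. By (1),
$$e_j\cdot T[z,0](x_j)=e_j\cdot Px_j+H(z)+O(|z|^3).\tag{3}$$

*Step 2: correspondences for each point of the manifold.* Let $\Psi(x,e,z)\in V^*$ be the differential of $\zeta\mapsto e\cdot T[\zeta,0](x)$ at $\zeta=z$. Then $\Psi(x,e,0)=w_{x,e}|_V$, which vanishes at $(x_j,e_j)$.

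The derivative of $\Psi$ in $(x,e)$ at $(x_j,e_j,0)$ is onto. Indeed, an element $(W,\tau)\in V$ annihilating its image satisfies $WPe_j=0$ and $PWx_j+\tau=0$, and so is zero by (c). The implicit function theorem now gives smooth maps $x_j(z),e_j(z)$, equal to $x_j,e_j$ at $z=0$, with
$$\Psi(x_j(z),e_j(z),z)=0.\tag{4}$$

Put $\nu_j(z)=e_j(z)/|e_j(z)|$ and
$$\Delta_j(\zeta,v;z)=T[\zeta,v](x_j(z))-T[z,0](x_j(z)).$$
There are constants $\rho,c,C>0$ such that, whenever $|z|,|\zeta|,|v|\le\rho$,
$$-C|\zeta-z|^2\le\nu_j(z)\cdot\Delta_j(\zeta,0;z)\le-2c|\zeta-z|^2,\qquad|\Delta_j(\zeta,0;z)|\le C|\zeta-z|,\tag{5}$$
$$\nu_j(z)\cdot\big(\Delta_j(\zeta,v;z)-\Delta_j(\zeta,0;z)\big)\ge w_j(v)/|e_j|-\beta|v|.\tag{6}$$
To see (5), consider $\nu_j(z)\cdot\Delta_j(\zeta,0;z)$ as a function of $\zeta$. Its value and, by (4), its gradient vanish at $\zeta=z$. Its Hessian is uniformly negative definite for small $\rho$, by (3) and continuity. For (6), the derivative of the left side in $v$ equals $w_j/|e_j|$ at the origin, and stays within $\beta$ of this for small $\rho$.

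Fix $A\ge C^2/(2c)$. Let correspondence $(j,z)$ have source $x_j(z)$ and target
$$y_j(z)=T[z,0](x_j(z))-A\nu_j(z).$$
Its residual under $T[\zeta,v]$ is $|A\nu_j+\Delta_j|$, and
$$A+\nu_j\cdot\Delta_j\le|A\nu_j+\Delta_j|\le A+\nu_j\cdot\Delta_j+|\Delta_j|^2/(2A).$$
Together with (2), (5) and (6), this gives
$$r_{(j,z)}(T[\zeta,0])\le A-c|\zeta-z|^2,\tag{7}$$
$$\max_jr_{(j,z)}(T[\zeta,v])\ge A-C|\zeta-z|^2.\tag{8}$$

*Step 3: excluding motions outside the chart.* Let $0<\eta<A$. For each $x\in\{0,u_1,\dots,u_d\}$ take the two correspondences $(x,\;Px\pm(A-\eta)u_1)$, and call the resulting set $F$. If all residuals on $F$ are at most $A$, the parallelogram law gives $|T(x)-Px|^2\le2A\eta$ at these $d+1$ points. Fix $\eta$ so small that, for $T\in\mathcal G_p$, this forces $T=T[\zeta,v]$ with $|\zeta|,|v|\le\rho$.

Under $P$ the residuals on $F$ equal $A-\eta$. Hence there is $\rho'\in(0,\rho]$ such that they are at most $A-\eta/2$ under $T[\zeta,0]$ whenever $|\zeta|\le\rho'$. None of the constants chosen so far depends on $\varepsilon$.

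*Step 4: counting.* Take a $\sqrt\varepsilon$-net of the ball $|z|\le\rho$ in $V$, with $O(\varepsilon^{-k/2})$ points. Let $I$ consist of $F$ and all correspondences $(j,z)$ with $z$ in the net. By Step 3 and (8),
$$\alpha_p(I)\ge A-C\varepsilon.$$

Choose $\Lambda$ with $c\Lambda^2>A+C$, and put $c_0=(\rho'/\Lambda)^k$. Let $|B|<c_0\varepsilon^{-k/2}$. By comparing volumes, the balls of radius $\Lambda\sqrt\varepsilon$ around the net points used by $B$ do not cover the ball $|\zeta|\le\rho'$. Choose an uncovered $\zeta$. If $\varepsilon$ is so small that $c\Lambda^2\varepsilon\le\eta/2$, then (7) and Step 3, applied to $T[\zeta,0]$, give
$$\alpha_p(B)\le A-c\Lambda^2\varepsilon<(1-\varepsilon)(A-C\varepsilon)\le(1-\varepsilon)\,\alpha_p(I).\qquad∎$$

With $p=d$ this is the lower bound in part 1 of Theorem 3.3. With $p=d-1$ it gives part 2 after stretching.

**Proposition 3.6.** *For $d\ge3$, every $K$ and $0<\varepsilon<\varepsilon_0$, we have $b_d^K(\varepsilon)\ge c_0\varepsilon^{-k_{d-1}/2}$.*

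*Proof.* Take the set $I$ of Proposition 3.5 with $p=d-1$, and number its correspondences $1,\dots,m$. For large $L$ put
$$\ell_i=L\,(x_i\cdot u_d)+i\sqrt L,\qquad x_i^L=Px_i+\ell_iu_d,\qquad y_i^L=y_i+\ell_iu_d .$$
All distances between the new source points tend to infinity with $L$. Let $\alpha_L^*$ denote the optimal rigid error for the new correspondences. A rigid motion $(R_L,t_L)$ has residual vectors
$$R_LPx_i+(\ell_i/L)\,s_L+t_L-y_i,\qquad s_L=L(R_Lu_d-u_d).\tag{9}$$

Given $(R,s,t)\in\mathcal G_{d-1}$, take $R_L=\exp\big((su_d^T-u_ds^T)/L\big)(R\oplus1)$ and $t_L=t$. Then $s_L\to s$, and (9) tends to the residual vector of $(R,s,t)$. Hence $\limsup_L\alpha_L^*(B)\le\alpha_{d-1}(B)$ for every $B\subseteq I$.

Conversely, let $(R_L,t_L)$ be optimal for $I$. By what we just proved, the vectors (9) are bounded. The sources $0$ and $u_d$ show that $s_L$ and $t_L$ are bounded. Along any subsequence on which $(R_L,s_L,t_L)$ converges, the limit rotation fixes $u_d$, and $s_L\cdot u_d=-|s_L|^2/(2L)\to0$. The limit is therefore an element of $\mathcal G_{d-1}$, and so $\liminf_L\alpha_L^*(I)\ge\alpha_{d-1}(I)$.

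For large $L$, the finitely many strict inequalities of Proposition 3.5 thus hold for $\alpha_L^*$. Since $\alpha_L^*(I)$ stays bounded, the set is also $K$-separated. ∎

For $\varepsilon\ge\varepsilon_0$ both lower bounds hold after reducing the constant, since a set with positive error has no empty $\varepsilon$-basis.

### 3.4. Upper Bounds from Rotations

If $\alpha^*(I)=0$ there is nothing to prove, so from now on we scale to $\alpha^*(I)=1$. Put
$$f(R)=\min_t\max_{i\in I}r_i(R,t)^2\ge1.$$
For $R_0\in SO(d)$ and a probability vector $\lambda$ on $I$, define
$$\Phi_\lambda(R,t)=\sum_i\lambda_ir_i(R,t)^2+3\|R-R_0\|^2,\qquad\mu(R_0)=\max_\lambda\min_{R,t}\Phi_\lambda(R,t).$$
The minimizing translation matches the weighted centroids, so $(R,t)$ may be restricted to a compact set and both extrema are attained. Clearly $\mu(R_0)\le f(R_0)$.

**Lemma 3.7.** *Let $R_0\in SO(d)$, and let $\lambda$ attain $\mu(R_0)$.*

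*(i) There is a set $B(R_0)\subseteq I$ of size at most $(d+1)^2+1$ such that, for all $(R,t)$,*
$$\max_{i\in B(R_0)}r_i(R,t)^2\ge\mu(R_0)-3\|R-R_0\|^2 .$$

*(ii) If $\mu(R_0)\le2$, then $\Phi_\lambda$ has a unique minimizer $(R_1,t_1)$. It satisfies*
$$r_i(R_1,t_1)^2\le\mu(R_0)-3\|R_1-R_0\|^2\qquad(i\in I),\tag{10}$$
*with equality when $\lambda_i>0$. Moreover, with $\bar x=\sum\lambda_ix_i$,*
$$\Phi_\lambda(R,t)\ge\mu(R_0)+\tfrac12\sum_i\lambda_i|(R-R_1)(x_i-\bar x)|^2.\tag{11}$$

*(iii) In all cases, $\mu(R_0)\ge1$.*

*Proof.* The function $\sum\lambda_ir_i^2$ depends on $\lambda$ only through the weighted mean of the vectors
$$(x_i,\;y_i,\;y_ix_i^T,\;|x_i|^2+|y_i|^2)\in\mathbb R^{(d+1)^2}.$$
By Carathéodory's theorem, weights supported on at most $(d+1)^2+1$ indices give the same mean. This proves (i).

For (ii), let $(R_1,t_1)$ be any minimizer. Choose source and target coordinates so that it is the identity and $\bar x=0$, transforming $R_0$ accordingly. Put $a_i=y_i-x_i$. Then
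$$\textstyle\sum\lambda_ia_i=0,\qquad\sum\lambda_i|a_i|^2\le2,\qquad3\|R_0-\mathrm{Id}\|^2\le2.$$
Up to an additive constant, $\Phi_\lambda=|t|^2-2\operatorname{tr}(R^TM)$, where $M=\sum\lambda_iy_ix_i^T+3R_0$. Since the identity is stationary, $M$ is symmetric. Therefore
$$\Phi_\lambda(R,t)=\mu(R_0)+|t|^2+\operatorname{tr}\big((R-\mathrm{Id})M(R-\mathrm{Id})^T\big).$$
For a unit vector $v$,
$$v^TMv=\sum\lambda_i\big[(v\cdot x_i)^2+(v\cdot x_i)(v\cdot a_i)\big]+3-\tfrac32|R_0v-v|^2\ \ge\ \tfrac12\sum\lambda_i(v\cdot x_i)^2+1 .$$
This gives uniqueness and (11).

Because the minimizer is unique, Danskin's theorem [7] shows that the derivative of $\lambda\mapsto\min\Phi_\lambda$ towards the $i$th vertex of the simplex is $r_i^2-\sum_j\lambda_jr_j^2$, evaluated at $(R_1,t_1)$. At a maximizing $\lambda$ this is at most zero, which is (10). Averaging with the weights $\lambda$ gives equality on the support.

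Finally, some residual in (10) is at least 1. So $\mu(R_0)\le2$ implies $\mu(R_0)\ge1$, and (iii) follows. ∎

No constant in the lemma depends on the diameter of the point set.

**Proposition 3.8.** *$b_d(\varepsilon)=O(\varepsilon^{-d(d-1)/4})$.*

*Proof.* Let $B$ be the union of the sets $B(R_0)$ over a $\sqrt{\varepsilon/3}$-net of $SO(d)$ with $O(\varepsilon^{-d(d-1)/4})$ points. By Lemma 3.7, $\alpha^*(B)^2\ge1-\varepsilon$. ∎

For separated points, a fine net is needed only near a set of smaller dimension.

**Proposition 3.9.** *Let $d\ge3$ and $D=(d-1)(d-2)/2$. There is $K_0(d)$ such that $b_d^K(\varepsilon)=O(\varepsilon^{-D/2})$ for $K\ge K_0(d)$.*

*Proof.* For unit vectors $v,v_0$ with $|v-v_0|\le1$, let $G(v)$ be the rotation in their common plane that takes $v$ to $v_0$. It is Lipschitz in $v$, with a constant $L_0\ge1$ independent of $v_0$. Put $\eta=1/(6L_0)$ and $K_0=\sqrt{24d}/\eta$, and let $I$ be $K_0$-separated. For $0<\delta\le1$ let
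$$E_\delta=\{R\in SO(d):f(R)\le1+\delta^2\}.$$

*Step 1: nearly optimal rotations almost agree on an axis.* Let $R_0\in E_\delta$. Then $\mu(R_0)\le1+\delta^2$, so Lemma 3.7(ii) applies, and (10) gives $\|R_1-R_0\|\le\delta$.

On the support of $\lambda$, the residual vectors of $(R_1,t_1)$ have the same nonzero length and have weighted mean zero. Hence every $\lambda_i\le1/2$, and
$$\sum_i\lambda_i|x_i-\bar x|^2=\sum_{i<j}\lambda_i\lambda_j|x_i-x_j|^2\ge K_0^2/4 .$$
The weighted covariance of the sources thus has a unit eigenvector $u=u(R_0)$ with eigenvalue at least $K_0^2/(4d)$.

For $R\in E_\delta$, apply (11) with the translation that attains $f(R)$. Since $\mu(R_0)\ge1$, we get
$$\frac{K_0^2}{8d}\,|(R-R_1)u|^2\le\delta^2+3\|R-R_0\|^2 .$$
Consequently
$$|(R-R_0)\,u(R_0)|\le2\delta+\eta\|R-R_0\|\qquad(R,R_0\in E_\delta).\tag{12}$$

*Step 2: $E_\delta$ is covered by $O(\delta^{-D})$ balls of radius $2\delta/\eta$.* Take a maximal subset of $E_\delta$ with mutual distances at least $2\delta/\eta$. Split it into $O(1)$ classes of diameter at most 1, such that within each class all vectors $u(R)$ lie within $\eta$ of one unit vector $u$. By (12), any two members of a class satisfy
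$$|(R-R')u|\le3\eta\|R-R'\|.$$

Let $v_0$ be the image of $u$ under one member of the class, and put $\pi(R)=G(Ru)R$. For distinct members,
$$\|\pi(R)-\pi(R')\|\ge\|R-R'\|-L_0|(R-R')u|\ge\tfrac12\|R-R'\|\ge\delta .$$
Every $\pi(R)$ maps $u$ to $v_0$, so these rotations lie in an isometric copy of $SO(d-1)$, which has dimension $D$. Each class therefore has $O(\delta^{-D})$ members.

*Step 3: an adaptive net.* Let $\delta$ run through $1,\frac12,\frac14,\dots,\delta_*$, where $\delta_*$ is the first value with $\delta_*^2\le\varepsilon$. Let $N_\delta$ be a maximal $\delta/2$-separated subset of $SO(d)$. Call $R_0\in N_\delta$ *unresolved* if $\mu(R_0)<1+\delta^2$. By (10), an unresolved point lies within $\delta$ of $E_\delta$. By Step 2, $N_\delta$ has $O(\delta^{-D})$ unresolved points.

Keep all points of $N_1$. For every unresolved $R_0\in N_\delta$ with $\delta>\delta_*$, also keep the $O(1)$ points of $N_{\delta/2}$ within distance $\delta$ of it. Since $D\ge1$, we keep $O(\varepsilon^{-D/2})$ points in total. Let $B$ be the union of their sets $B(R_0)$.

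Given a motion $(R,t)$, choose for each $\delta$ a point $R^\delta\in N_\delta$ within $\delta/2$ of $R$. Take the largest $\delta$ for which $R^\delta$ is not unresolved, or $\delta=\delta_*$ if there is none. Either $\delta=1$, or $R^{2\delta}$ is unresolved and within $2\delta$ of $R^\delta$. So $R^\delta$ was kept, and Lemma 3.7 gives
$$\max_{i\in B}r_i(R,t)^2\ge\mu(R^\delta)-\delta^2\ge1-\varepsilon.\qquad∎$$

### 3.5. An Upper Bound from Directions

The component of a residual along a unit vector $e$ depends on the rotation only through $R^Te$. The pairs $(e,R^Te)$ have $2d-2$ degrees of freedom. To use this uniformly over point sets of all shapes, we need the following classical result [11]. Complete proofs are in [5, 17].

**Theorem 3.10 (Yomdin, Gromov).** *Let $S\subseteq[0,1]^N$ be a semialgebraic set of dimension at most $l$, described by at most $s$ polynomials of degree at most $s$. Then $S$ is covered by the images of at most $C(N,s,l)$ maps $(0,1)^l\to[0,1]^N$ of class $C^2$, whose first and second partial derivatives are bounded by 1 in absolute value.*

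**Proposition 3.11.** *$b_d(\varepsilon)=O(\varepsilon^{-(d-1)})$.*

*Proof.* Move the targets so that the identity is optimal. Then $|x_i-y_i|\le1$. Among the simplices with source points as vertices that span the affine hull of the sources, choose one of largest volume. Call its vertices the *anchors*. Translate sources and targets together so that one anchor is $0$, and let $X$ be the $d\times h$ matrix of the other anchors. By Cramer's rule, $x_i=X\beta_i$ with $\beta_i\in[-1,1]^h$. Put the anchor correspondences in $B$.

It suffices to consider motions $T=(R,t)$ whose anchor residuals are at most 1. Such a motion moves each anchor by at most 2, so the columns of $(R-\mathrm{Id})X$ have length at most 4. For a unit vector $e$,
$$e\cdot(T(x_i)-y_i)=e\cdot t+v\cdot p_i,\qquad p_i=(x_i-y_i,\;\beta_i),\quad v=\big(e,\;X^T(R^Te-e)\big).\tag{13}$$
The vectors $p_i$ have length $O(1)$, and $v$ belongs to
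$$S=\{(e,\;X^T(u-e)):|e|=|u|=1\}\cap[-4,4]^{d+h}.$$
This set has dimension at most $l=2d-2$. By quantifier elimination, it has a description whose complexity is bounded in terms of $d$ alone. After rescaling, Theorem 3.10 covers $S$ by $O(1)$ maps $\varphi$ on $(0,1)^l$ whose first and second derivatives are $O(1)$.

Fix one such map. For a suitable constant $C$, all the functions
$$g_i(s)=\varphi(s)\cdot p_i+C|s|^2$$
are convex, and their gradients are $O(1)$. Let $g=\max_ig_i$. For each $s$ choose an index $i(s)$ attaining the maximum, and put $\omega(s)=\nabla g_{i(s)}(s)$, a subgradient of $g$ at $s$.

The points $s+\omega(s)$ lie in a ball of radius $O(1)$ in $\mathbb R^l$. Choose a $\sqrt\varepsilon$-net among them, of size $O(\varepsilon^{-l/2})$, and add the associated indices to $B$. If $s'+\omega(s')$ is a net point within $\sqrt\varepsilon$ of $s+\omega(s)$, convexity gives
$$g(s)-g_{i(s')}(s)\le(\omega(s)-\omega(s'))\cdot(s-s')\le\tfrac14\,|s+\omega(s)-s'-\omega(s')|^2\le\varepsilon .$$
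After doing this for every $\varphi$, we have
$$\max_{i\in B}v\cdot p_i\ge\max_{i\in I}v\cdot p_i-\varepsilon\qquad(v\in S).$$

Under $T$, some residual vector of $I$ has length at least 1. Let $e$ be its direction. By (13), some residual vector of $B$ has a component of at least $1-\varepsilon$ along $e$. Thus $B$ is an $\varepsilon$-basis. ∎

Propositions 3.5, 3.8 and 3.11 prove part 1 of Theorem 3.3. Since $b_d^K\le b_d$, Propositions 3.6, 3.9 and 3.11 prove part 2.

## 4. Optimality Verification

The verification procedure of [15] draws its conclusions from small subsets that fail a feasibility test. Theorem 3.3 determines how large those subsets must be for rigid motions. Say that $I$ is *inconsistent with margin $\varepsilon$* if $(1-\varepsilon)\alpha^*(I)>\alpha$, where $\alpha>0$ is the tolerance.

**Corollary 4.12.** *Every set that is inconsistent with margin $\varepsilon$ contains an inconsistent subset of size $O(\varepsilon^{-k_d/2})$. If $d\ge3$ and its source points are at least $2K_0(d)\,\alpha$ apart, it contains one of size $O(\varepsilon^{-k_{d-1}/2})$. Both bounds are optimal up to constants depending on $d$.*

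*Proof.* An $\varepsilon$-basis of such a set is inconsistent, which gives the first bound. For the second, if $\alpha^*(I)\le2\alpha$ then $I$ is $K_0$-separated and part 2 of Theorem 3.3 applies. Otherwise a $\frac12$-basis of size $O(1)$ is already inconsistent.

For optimality, take a set $I$ from Proposition 3.5 (with $p=d$) or from Proposition 3.6 (with $K=2K_0$). Choose $\alpha$ strictly between $(1-\varepsilon)\alpha^*(I)$ and the largest value of $\alpha^*(B)$ over subsets with $|B|<c_0\varepsilon^{-k/2}$. ∎

On these instances every feasibility test with fewer than $c_0\varepsilon^{-k/2}$ correspondences succeeds, exactly as it would on noise-free data. Yet every rigid motion leaves at least one outlier. The outcomes of such tests therefore cannot prove that any candidate inlier set is optimal, however many tests are made.

## 5. Conclusions

For rigid registration, the constant bound on the size of a basis is replaced by a power of $1/\varepsilon$, and we have found that power in every dimension. For 3D-3D registration it is $3/2$ in general and $1/2$ for well-separated points. No amount of separation reduces it further. From dimension five on, the general exponent is smaller than a count of rotations would predict, and from dimension six on, separation leaves it unchanged.

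Our bounds concern subsets that certify the optimal value. We have not determined the smallest subset whose own optimal motion fits the whole set within a factor $1+\varepsilon$.
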